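# A Short Analysis of Interior-Point Algorithms for Linear Programming with Zero-, One-, or Two-Sided Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the path-following theorem of Freund and Todd for the problem of minimizing $c^Tx$ subject to $Ax=b$ and $\ell\le x\le u$, where some bounds may be infinite. As in their work, $A$ has full row rank, the columns of the free variables are independent, and a strictly feasible, approximately centered point is given. With $p$ bounded variables, each Newton step reduces a bound on the duality gap by the factor $1-1/(2+4\sqrt p)$, for either the logarithmic barrier or Nesterov's barrier. The original constants are retained. The proof rests on the observation that, for both scalar barriers $\psi$, the function $(\psi'')^{-1/2}$ is concave and 1-Lipschitz. One integration then replaces the case analysis of the Newton error, and one identity replaces that of the duality gap. The same lemmas give the $O(p)$ bound for potential reduction started at the minimizer of the barrier.

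**Key words:** linear programming, interior-point algorithms, barrier functions, bounded variables, Newton's method.

**Running Header:** A Short Analysis for Bounded Variables

## 1 Introduction

This paper concerns the linear program

$$(P)\qquad \min_x\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad \ell\le x\le u,$$

in which each variable has zero, one, or two finite bounds. Freund and Todd [3] treated $(P)$ without converting it to standard form. For a variable with two finite slacks $\sigma=x_j-\ell_j$ and $\tau=u_j-x_j$, they used either the logarithmic barrier

$$\bar\psi=-\ln\sigma-\ln\tau \tag{1.1}$$

or the following barrier, which goes back to Nesterov [8]:

$$\tilde\psi=\frac{2\min\{\sigma,\tau\}}{\sigma+\tau}-\ln\min\{\sigma,\tau\}. \tag{1.2}$$

Their main result [3, Theorem 3.3] is that, under the assumptions recalled in Section 2.1, both barriers perform as if each bounded variable had a single bound. Let $p$ be the number of bounded variables, and start at a strictly feasible point whose Newton step has length at most $\frac12$ in the barrier norm. The barrier parameter $\mu$ can then be multiplied by $1-1/(2+4\sqrt p)$ after every Newton step, and the duality gap stays below or at $\mu(p+\frac12\sqrt p)$.

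The theorem depends on two estimates. If the Newton step has length $\delta<1$, then the next one (for the same $\mu$) has length at most $\delta^2$, and the duality gap is at most $\mu(p+\delta\sqrt p)$. In [3], the first comes from Lemma A.1, whose proof branches on the type of bounds, the barrier, the position of the new point, and the sign of the error. The second comes from Theorem 2.4, which needs a similar enumeration.

We know of no other proof of the full statement. Short analyses exist for the standard form, notably those of Roos and Vial [11] and Mehlhorn and Saxena [7]. Applied to $(P)$, they count every inequality and do not cover (1.2). The theory of self-concordance of Nesterov and Nemirovskii [10] gives the right order of complexity, but its usual bound on the next step is $(\delta/(1-\delta))^2$ [9, Theorem 5.2.2], which guarantees no progress at $\delta=\frac12$.

We derive both estimates from two properties of a scalar barrier, each checked in a few lines. First, $r=(\psi'')^{-1/2}$ is concave and 1-Lipschitz, and is no larger than either slack. Along any step it therefore lies between two affine functions, and integration gives the Newton estimate. Second, $\psi'$ and $\sqrt{\psi''}$ are the difference and the sum of two nonnegative numbers, bounded by $1/\tau$ and $1/\sigma$. This gives the gap estimate. After these checks the two barriers are never distinguished again.

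Several ingredients are borrowed. The algorithms are those of [3], and the outer argument of Section 3 follows [11] and [3]. The Lipschitz condition on $r$ is self-concordance in one variable [10], and Rubbens et al. [12] integrate the resulting envelopes to obtain interpolation conditions. Concavity of $r$ is the classical condition for $\psi'$ to be matrix monotone of order two (see Donoghue [1]), and the inequality $r_1\le\rho$ in Lemma 2.2 is the associated $2\times2$ Loewner inequality. Our contribution is to combine these two conditions for the barriers of [3], and to split the dual slack as in (2.12). No outside result is used in the proofs.

Section 2 establishes the properties of the barriers and the gap estimate. Section 3 proves the main theorem. Section 4 applies the same lemmas to potential reduction, and Section 5 comments on the scope of the argument.

**Notation.** The Euclidean norm is $\|\cdot\|$. The positive and negative parts of a vector $s$ are $s^+$ and $s^-$, so that $s=s^+-s^-$. We set $1/\infty=0$ and $0\cdot(\pm\infty)=0$. Results in [3] are cited by their numbers in the 1992 working paper.

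## 2 The barrier functions and the Newton step

### 2.1 Assumptions and duality

Let $A$ be $m\times n$ and let $\ell<u$. Let $B$ be the set of indices $j$ for which at least one of $\ell_j,u_j$ is finite. The other variables are *free*. We assume throughout that $A$ has rank $m$, that the columns of the free variables are linearly independent, and that $p:=|B|\ge1$. (In [3] the independence is deduced from the assumption that the optimal set is nonempty and bounded. If $p=0$, there is only one feasible point.)

Write $F^0(P):=\{x:Ax=b,\ \ell<x<u\}$, and let $z^*$ be the optimal value of $(P)$. The dual problem is

$$(D)\qquad \max_{y,s}\ b^Ty+\ell^Ts^+-u^Ts^-\quad\text{s.t.}\quad A^Ty+s=c.$$

Its strictly feasible set $F^0(D)$ consists of the solutions of $A^Ty+s=c$ such that $s_j=0$ if $x_j$ is free, $s_j>0$ if only $\ell_j$ is finite, and $s_j<0$ if only $u_j$ is finite. For $x$ feasible in $(P)$ and $(y,s)\in F^0(D)$, the primal value exceeds the dual value by

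$$\operatorname{gap}(x,s):=(x-\ell)^Ts^++(u-x)^Ts^-\ \ge 0. \tag{2.1}$$

In particular, the dual value $c^Tx-\operatorname{gap}(x,s)$ is a lower bound on $z^*$.

### 2.2 Two lemmas in one variable

Let $\Psi(x):=\sum_{j\in B}\psi_j(x_j)$, where each $\psi_j$ is given by (1.1) or (1.2) if both bounds are finite. If only one is finite, $\psi_j$ is minus the logarithm of the finite slack, which is (1.2) with $\sigma+\tau=\infty$. Up to additive constants, this includes both barriers of [3].

Fix $j\in B$ and omit the subscript. For $\xi\in(\ell,u)$, let $\sigma:=\xi-\ell$, $\tau:=u-\xi$, $\theta:=\sqrt{\psi''(\xi)}$, and $r:=1/\theta$. Differentiation gives

$$\psi'=\frac1\tau-\frac1\sigma,\qquad \theta=\sqrt{\frac1{\sigma^2}+\frac1{\tau^2}}\qquad\text{for (1.1)}, \tag{2.2}$$

$$\psi'=\frac2{\sigma+\tau}-\frac1\sigma,\qquad \theta=\frac1\sigma\qquad\text{for (1.2), when }\sigma\le\tau. \tag{2.3}$$

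For $\sigma\ge\tau$, exchange $\sigma$ and $\tau$ in (2.3) and change the sign of $\psi'$. The two versions agree when $\sigma=\tau$, so $\psi$ is twice continuously differentiable.

**Lemma 2.1** *For either barrier:*

*(a) $r$ is a concave, 1-Lipschitz function of $\xi$, and $0<r\le\min\{\sigma,\tau\}$;*

*(b) $0\le\theta-\psi'\le2/\sigma$ and $0\le\theta+\psi'\le2/\tau$.*

**Proof:** For (1.1), we have $r'=(r/\sigma)^3-(r/\tau)^3$. The ratios $r/\sigma=\tau/\sqrt{\sigma^2+\tau^2}$ and $r/\tau=\sigma/\sqrt{\sigma^2+\tau^2}$ lie in $(0,1)$. As $\xi$ grows, the first decreases and the second increases. Thus $r'$ is decreasing and $|r'|\le1$, and (a) follows. Part (b) follows from $|1/\tau-1/\sigma|\le\theta\le1/\sigma+1/\tau$.

For (1.2), $r=\min\{\sigma,\tau\}$, which gives (a). In (b) we may take $\sigma\le\tau$ by symmetry, and then $\theta+\psi'=2/(\sigma+\tau)$ and $\theta-\psi'=2/\sigma-2/(\sigma+\tau)$. □

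The barrier $-\ln\xi$ satisfies $\psi'(\xi+h)-\psi'(\xi)=h/(\xi(\xi+h))$. Part (a) yields a formula of the same shape in general.

**Lemma 2.2** *Let $\xi$ and $\xi+h$ lie in $(\ell,u)$, and put $r_0:=r(\xi)$ and $r_1:=r(\xi+h)$. There is a number $\rho$ such that*

$$\psi'(\xi+h)-\psi'(\xi)=\frac{h}{r_0\rho},\qquad r_0-|h|\le r_1\le\rho\le r_0+|h|. \tag{2.4}$$

*Consequently,*

$$r_1\left|\psi'(\xi+h)-\psi'(\xi)-\frac h{r_0^2}\right|\le\left(\frac h{r_0}\right)^2. \tag{2.5}$$

**Proof:** Define $\rho>0$ by $1/(r_0\rho)=\int_0^1r(\xi+th)^{-2}\,dt$. Since $\psi''=r^{-2}$, the equation in (2.4) holds. Concavity and the Lipschitz condition give, for $0\le t\le1$,

$$(1-t)r_0+tr_1\ \le\ r(\xi+th)\ \le\ (1-t)r_0+t(r_0+|h|).$$

Raise this to the power $-2$ and integrate, using $\int_0^1((1-t)r_0+t\kappa)^{-2}dt=1/(r_0\kappa)$ for $\kappa>0$. The result is $r_1\le\rho\le r_0+|h|$. The Lipschitz condition also gives $r_0-|h|\le r_1$.

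Finally, the left side of (2.5) equals $(r_1/\rho)\,|r_0-\rho|\,|h|/r_0^2$, and (2.4) shows that $r_1/\rho\le1$ and $|r_0-\rho|\le|h|$. □

### 2.3 Norms and the Newton system

For $x\in F^0(P)$, write $\nabla^2\Psi(x)=\Theta^2$. Here $\Theta$ is diagonal, with entries $\theta_j=1/r_j(x_j)$ for $j\in B$ and zero otherwise. For any $d$, and any $g$ that vanishes outside $B$, let

$$\|d\|_x:=\|\Theta d\|,\qquad \|g\|_x^*:=\Big(\sum_{j\in B}(g_j/\theta_j)^2\Big)^{1/2},$$

so that $|g^Td|\le\|g\|_x^*\|d\|_x$. Lemma 2.1 has two immediate consequences. Since $r_j$ is no larger than either slack,

$$Ad=0\ \text{ and }\ \|d\|_x<1\quad\Longrightarrow\quad x+d\in F^0(P). \tag{2.6}$$

Since $|\psi_j'|\le\theta_j$,

$$\|\nabla\Psi(x)\|_x^*\le\sqrt p. \tag{2.7}$$

Given $\mu>0$, the Newton step $d$ at $x$ for minimizing $c^Tx+\mu\Psi(x)$ subject to $Ax=b$ is defined, together with dual estimates $(y,s)$, by

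$$Ad=0,\qquad A^Ty+s=c,\qquad s/\mu+\nabla\Psi(x)=-\Theta^2d. \tag{2.8}$$

This square system has a unique solution. Indeed, a solution of the homogeneous system satisfies $\mu\|\Theta d\|^2=-d^Ts=d^TA^Ty=0$, so $d$ vanishes on $B$. Independence of the free columns gives $d=0$. Then $s=0$, and $y=0$ because $A$ has rank $m$.

The last equation of (2.8) shows that $s$ vanishes outside $B$ and that

$$\delta(x,\mu):=\|d\|_x=\|s/\mu+\nabla\Psi(x)\|_x^*. \tag{2.9}$$

(In the language of [3], $\delta(x,\mu)\le\beta$ says that $x$ is $\beta$-close to the central point $x(\mu)$. The vector called $\hat d$ there is $-\mu d$.)

**Lemma 2.3** *Let $(d,y,s)$ solve (2.8), and let $s'=c-A^Ty'$ for some $y'$. Then*

$$(s'/\mu+\nabla\Psi(x))^Td=-\delta(x,\mu)^2. \tag{2.10}$$

*If $s'$ vanishes outside $B$, then $\delta(x,\mu)\le\|s'/\mu+\nabla\Psi(x)\|_x^*$.*

**Proof:** Since $Ad=0$, we have $d^Ts'=d^Ts$. Multiplying the last equation of (2.8) by $d^T$ therefore gives (2.10). The inequality follows from (2.10) by Cauchy–Schwarz. □

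### 2.4 The duality gap near the central trajectory

**Theorem 2.1** *Let $x\in F^0(P)$ and $\mu>0$, let $(d,y,s)$ solve (2.8), and suppose that $\delta:=\delta(x,\mu)<1$. Then $(y,s)\in F^0(D)$ and*

$$\operatorname{gap}(x,s)\le\mu(p+\delta\sqrt p). \tag{2.11}$$

**Proof:** Fix $j\in B$ and put $\eta_j:=\theta_jd_j$, so that $|\eta_j|<1$. Let $v:=(\theta_j-\psi_j')/2$ and $w:=(\theta_j+\psi_j')/2$. By (2.8),

$$s_j/\mu=-\psi_j'-\theta_j\eta_j=(1-\eta_j)\,v-(1+\eta_j)\,w. \tag{2.12}$$

Lemma 2.1(b) says that $0\le v\le1/\sigma$ and $0\le w\le1/\tau$. If $\tau=\infty$, then $w=0$ and $v=\theta_j$, so $s_j>0$. Likewise $s_j<0$ if $\sigma=\infty$. Hence $(y,s)\in F^0(D)$.

Moreover, (2.12) gives

$$-(1+\eta_j)/\tau\le s_j/\mu\le(1-\eta_j)/\sigma.$$

At most one of $s_j^+,s_j^-$ is nonzero, so the $j$th term $\sigma s_j^++\tau s_j^-$ of the gap is at most $\mu(1+|\eta_j|)$. Free variables contribute nothing, and $\sum_{j\in B}|\eta_j|\le\delta\sqrt p$. □

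## 3 Following the Central Trajectory

One estimate accounts for both the Newton step and the reduction of $\mu$. Its case $\alpha=1$ is the quadratic convergence result [3, Theorem 3.1].

**Theorem 3.1** *Let $x\in F^0(P)$ and $\mu>0$, let $(d,y,s)$ solve (2.8), and suppose that $\delta:=\delta(x,\mu)<1$. Then $x':=x+d\in F^0(P)$, and for every $\alpha\in(0,1]$,*

$$\delta(x',\alpha\mu)\le\frac{\delta^2+(1-\alpha)\sqrt p}{\alpha}. \tag{3.1}$$

**Proof:** Strict feasibility is (2.6). Let $g:=s/\mu+\nabla\Psi(x')$. By (2.8), $g=\nabla\Psi(x')-\nabla\Psi(x)-\Theta^2d$. Applying (2.5) to each $j\in B$ gives

$$\|g\|_{x'}^*\le\Big(\sum_{j\in B}(\theta_jd_j)^4\Big)^{1/2}\le\delta^2.$$

Now use Lemma 2.3 at $(x',\alpha\mu)$ with the old slack vector $s$:

$$\delta(x',\alpha\mu)\le\Big\|\frac s{\alpha\mu}+\nabla\Psi(x')\Big\|_{x'}^*=\frac1\alpha\,\big\|g-(1-\alpha)\nabla\Psi(x')\big\|_{x'}^*.$$

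The triangle inequality and (2.7) give (3.1). □

The main theorem follows. Theorem 3.3 of [3] is the case $\beta=\frac12$, for which $\alpha=1-1/(2+4\sqrt p)$.

**Theorem 3.2** *Under the assumptions of Section 2.1, let $0<\beta<1$ and $\alpha:=(\beta^2+\sqrt p)/(\beta+\sqrt p)$. Suppose that $x^0\in F^0(P)$ and $\mu^0>0$ satisfy $\delta(x^0,\mu^0)\le\beta$. For $k=0,1,\dots$, let $(d^k,y^k,s^k)$ solve (2.8) at $(x^k,\mu^k)$, and set $x^{k+1}:=x^k+d^k$ and $\mu^{k+1}:=\alpha\mu^k$. Then, for every $k$,*

*(i) $x^k\in F^0(P)$ and $(y^k,s^k)\in F^0(D)$;*

*(ii) $\|s^k/\mu^k+\nabla\Psi(x^k)\|_{x^k}^*\le\beta$;*

*(iii) $\operatorname{gap}(x^k,s^k)\le(\alpha)^k\mu^0(p+\beta\sqrt p)$.*

**Proof:** The choice of $\alpha$ means that $\beta^2+(1-\alpha)\sqrt p=\alpha\beta$. By Theorem 3.1 and induction, $x^k\in F^0(P)$ and $\delta(x^k,\mu^k)\le\beta$ for all $k$. This is (ii), by (2.9). Theorem 2.1 supplies (iii) and the rest of (i). □

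For $\beta=\frac12$ we have $(\alpha)^k\le\exp(-k/(6\sqrt p))$, so $O(\sqrt p)$ iterations reduce the bound in (iii) by any fixed factor.

## 4 Potential Reduction

The second algorithm of [3] descends from those of Gonzaga [4], Ye [13], and Freund [2]. Its analysis needs an upper bound on $\Psi$, which [3] obtains through a separate proof of self-concordance. Here it comes directly from (2.4).

**Lemma 4.1** *If $x\in F^0(P)$, $A\Delta=0$, and $\gamma:=\|\Delta\|_x<1$, then*

$$\Psi(x+\Delta)\le\Psi(x)+\nabla\Psi(x)^T\Delta+\frac{\gamma^2}{2(1-\gamma)}.$$

**Proof:** For $0\le t\le1$, the point $x+t\Delta$ lies in $F^0(P)$ by (2.6). Apply (2.4) to each $j\in B$ with $h=t\Delta_j$. Since $|h|\le\gamma r_0$, we have $\rho\ge(1-\gamma)r_0$. Hence

$$(\nabla\Psi(x+t\Delta)-\nabla\Psi(x))^T\Delta\le\frac{t\gamma^2}{1-\gamma}.$$

Integrate over $t$. □

Fix $q\ge p+\sqrt p$, and let $\phi(x,z):=q\ln(c^Tx-z)+\Psi(x)$, with $\ln0=-\infty$. Given $x\in F^0(P)$ and a finite bound $z\le z^*$, an iteration proceeds as follows.

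**Step 1** If $c^Tx=z$, stop, since $x$ is optimal. Otherwise set $\mu:=(c^Tx-z)/q$, solve (2.8), and let $\delta:=\|d\|_x$.

**Step 2** If $\delta\ge\frac45$, replace $x$ by $x+\frac25\,d/\delta$.

**Step 3** If instead $\delta<\frac45$, replace $z$ by $c^Tx-\operatorname{gap}(x,s)$.

**Theorem 4.1** *Under the assumptions of Section 2.1, start from $x^0\in F^0(P)$ and a finite $z^0\le z^*$. Then all iterates satisfy $x^k\in F^0(P)$ and $z^k\le z^*$, and every completed iteration decreases $\phi$ by at least $\frac16$. If also $x^0$ minimizes $\Psi$ on $F^0(P)$, then*

$$c^Tx^k-z^k\le\exp(-k/(6q))\,(c^Tx^0-z^0). \tag{4.1}$$

**Proof:** In Step 2, the displacement $\Delta=\frac25\,d/\delta$ has $\|\Delta\|_x=\frac25$, so the new point is strictly feasible. By concavity of the logarithm, Lemma 4.1, and (2.10) with $s'=c$, the change in $\phi$ is at most

$$(c/\mu+\nabla\Psi(x))^T\Delta+\tfrac2{15}=-\tfrac25\delta+\tfrac2{15}\le-\tfrac{14}{75}<-\tfrac16.$$

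In Step 3, Theorem 2.1 shows that the new $z$ is a lower bound on $z^*$ and that $\operatorname{gap}(x,s)\le\mu(q-\frac15\sqrt p)$. The old value of $c^Tx-z$ is $\mu q$, so the change in $\phi$ is at most

$$q\ln\Big(1-\frac{\sqrt p}{5q}\Big)\le-\tfrac15\sqrt p<-\tfrac16.$$

Thus $\phi(x^k,z^k)\le\phi(x^0,z^0)-k/6$, which gives (4.1) when $\Psi(x^k)\ge\Psi(x^0)$. □

With $q=p+\sqrt p$, this recovers Theorems 4.1 and 4.2 of [3]. (At the starting point constructed in Section 4.2 there, $\nabla\Psi$ is a multiple of a row of $A$, so that point minimizes $\Psi$.)

## 5 Concluding Remarks

### 5.1 The Role of Concavity

Concavity of $r$ entered only through the inequality $r_1\le\rho$, but self-concordance alone would not suffice. Hildebrand [5, Section 2] shows that, for self-concordant functions of one variable, the worst-case length of the next Newton step is $4-\delta^2-4\sqrt{1-\delta^2}$. This exceeds $\delta^2$ for every $\delta\in(0,1)$.

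### 5.2 Other Barriers

The formulas for the barriers were used only to prove Lemma 2.1. All our theorems therefore hold for any twice continuously differentiable functions $\psi_j$ satisfying that lemma.

An example on a finite interval is the trigonometric barrier used by Lee and Sidford [6], namely $\psi=-\ln\sin(\kappa\sigma)$ with $\kappa=\pi/(\sigma+\tau)$. Here $r=\sin(\kappa\sigma)/\kappa=\sin(\kappa\tau)/\kappa$, which gives part (a). Also $\theta-\psi'=\kappa\cot(\kappa\sigma/2)$ and $\theta+\psi'=\kappa\cot(\kappa\tau/2)$, so part (b) follows from $0<\cot t\le1/t$ on $(0,\pi/2)$.

We have not revisited the construction of starting points, the bit-complexity statements, or the conjugate barriers in [3]. None of these enters the proof of the main theorem.
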